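# A Nearly Cubic Lower Bound for the Balanced-Flow Algorithm for Market Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct linear Fisher markets, with at most $n$ buyers and $n$ goods and with data of polynomial bit length, on which the polynomial time algorithm of Devanur, Papadimitriou, Saberi and Vazirani executes $n^3/\mathrm{polylog}\,n$ phases and $n^4/\mathrm{polylog}\,n$ iterations. Edges that attain equality simultaneously are taken to enter together. The potential of this algorithm is known to halve every $O(n^2)$ phases. We show that this rate is best possible up to logarithmic factors, even on average over all these phases.

## 1 Introduction

We present hard instances for the first combinatorial polynomial time algorithm for Fisher's linear market, due to Devanur, Papadimitriou, Saberi and Vazirani [3]. In this market, buyers with fixed budgets and linear utilities compete for divisible goods. The algorithm starts from low prices and raises them until no buyer has money left over.

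Its run is divided into phases. Each phase has at most $n$ iterations, and each iteration computes a balanced flow. Progress is measured by the sum $\Phi$ of the squared surpluses of the buyers, which drops by a $1/n^2$ fraction in every phase [3, Lemma 23 and Remark 24]. This gives the bound of $O(n^4(\log n+n\log U+\log M))$ max-flow computations, where $U$ is the largest utility and $M$ is the total money.

One may suspect that this rate is pessimistic. A phase is this slow only if it moves surplus down a long chain of buyers in small steps. It then seems to use up the chain, since prices never come down. We show that such phases can nevertheless recur almost $n^3$ times.

### 1.1 Prior results

Vazirani [7, Section 11] gave a market in which one phase makes exponentially small progress in the $l_1$ norm of the surpluses. His example concerns a single phase. Its chain of buyers, each with a good of her own, is a forerunner of our basic gadget.

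The closest lower bounds on entire runs are due to Chaudhury and Mehlhorn [1]. They show that the balanced-flow algorithms of [5] and [4] for the Arrow-Debreu model can take $\tilde\Omega(n^{4+1/3}\log U)$ and $\tilde\Omega(n^4\log U)$ iterations, respectively. Those algorithms cap the factor by which a price rises in one iteration, and the hard instances have widely spread equilibrium prices. The algorithm of [3] has no such cap, and we know of no published superlinear lower bound on its number of phases.

On the positive side, Darwish and Mehlhorn [2] compute a balanced flow by one parametric flow computation. Orlin [6] solves Fisher's linear case in $O(n^4\log n)$ arithmetic operations by a different, scaling method.

### 1.2 Contributions of this work

Theorem 14 gives markets on which the algorithm, from its own initial prices and for every choice of balanced flows, executes $\Omega(n^3/\log^{13}n)$ phases and $\Omega(n^4/\log^{14}n)$ iterations. Halving $\Phi$ takes $\Omega(n^2/\log^{13}n)$ of these phases on average. So no amortized analysis can improve the rate in [3] by a power of $n$. Moreover, the number of iterations alone comes within logarithmic factors of Orlin's bound on his entire running time.

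Our utilities and budgets have polynomially many bits, so $U$ and $M$ are exponentially large. We do not claim that the dependence on $U$ and $M$ in [3] is tight.

We use the standard view of logarithms of prices as node potentials; see, e.g., [8]. Making a network undo and repeat the work of a subnetwork goes back to Zadeh [9]. The added difficulty here is that $\Phi$ must hardly decrease while this happens.

## 2 Fisher's linear case and the algorithm

There is one unit of each good. Buyer $i$ has money $e_i$ and utility $u_{ij}$ for good $j$. At prices $p$, the pair $(i,j)$ is an *equality edge* if $j$ maximizes $u_{ij}/p_j$. A flow sends money $p_j$ from each good $j$ to buyers along equality edges, within their budgets. The unspent money of a buyer is her *surplus*. The flow is *balanced* if it minimizes $\Phi$.

We use two facts [3, Theorem 17 and Corollary 20]. A flow is balanced iff no residual path through goods and buyers leads from a buyer to one of larger surplus. All balanced flows have the same surpluses.

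The algorithm [3, Algorithm 2] starts with equal prices summing to 1, and lowers the price of each good without an equality edge until it has one. A phase runs as follows.

1. Let $H$ be the set of buyers of maximum surplus in a balanced flow.
2. Let $H'$ be the set of goods adjacent to $H$, and drop the edges from other buyers to $H'$. Raise the prices in $H'$ by a common factor.
3. If a set of goods in $H'$ goes *tight*, i.e., its price equals the money of its neighbors, the phase ends.
4. If a new equality edge appears at $H$, compute a balanced flow. Add to $H$ all buyers with a residual path to $H$, and start the next iteration at step 2.

All goods can be sold at all times, and the algorithm ends at market clearing prices. Throughout, every balanced flow is taken in the equality graph of the current prices. In particular, edges that attain equality simultaneously enter together.

## 3 High level idea of the construction

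It helps to think of surplus as heat, which a balanced flow spreads from hot buyers to cold ones. A phase begins at the hottest buyer and ends when some buyer in $H$ reaches zero. Our basic gadget, the *fuse*, makes this descent in many small steps. A fuse can be nearly as large as the market, so it must be restored and used again. We do this in three nested loops, each of length $n/\mathrm{polylog}\,n$.

- In a *device*, one fuse with coarse steps restores the middle parts of many finer fuses. The short ends of the fuses are duplicated.
- In a *cycle*, the device runs once. Three further phases, powered by a large reservoir of surplus, restore all of it.
- In a *round*, cycles run until the nodes that drive them are used up. All surpluses then shrink in proportion, and a constant number of fresh buyers restore everything at the smaller scale.

## 4 Markets defined by digraphs

Take a digraph with arc costs $c$. Node $v$ stands for one good and $w_v$ identical buyers with total money $e_v$. We call $w_v$ its *weight*. The node also has a *scale* $P_v$. Its buyers have utility $P_v$ for their own good, utility $P_{v'}\exp(-c(v,v'))$ for the good of each out-neighbor $v'$, and utility 0 for other goods.

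The *position* of $v$ is $q_v=\ln(p_v/P_v)$. Every buyer has an equality edge to her own good iff the positions are *feasible*:
$$q_v-q_{v'}\le c(v,v')\qquad\text{for all arcs }(v,v').$$
The other equality edges then correspond to the *taut* arcs, for which equality holds. The remaining arcs are *slack*. The *heat* of $v$ is $h_v=e_v-p_v$, and its *own level* is $h_v/w_v$.

We assume that directed cycles have positive cost and that, with at most $n$ buyers,
$$\sum_v|h_v|<\frac{\min_v e_v}{8n}.\tag{1}$$
The *flow on the arc* $(v,v')$ is the money that the buyers of $v$ spend on the good of $v'$.

**Lemma 1** *At feasible positions, all buyers of a node $v$ have the same surplus $\gamma_v$, called its level. The levels are characterized by the existence of a flow on taut arcs such that*

- $w_v\gamma_v=h_v+\mathrm{inflow}(v)-\mathrm{outflow}(v)$*, and*
- $\gamma_v\le\gamma_{v'}$ *on each taut arc $(v,v')$, with equality if it carries flow.*

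*The set $H$ consists of whole nodes, whose positions rise at a common rate. Whenever an arc becomes taut, $H$ is closed under two rules: $v\in H$ **pushes** $v'$ into $H$ if $(v,v')$ is taut, and $v'\in H$ **drags** $v$ into $H$ if $(v,v')$ carries flow. The phase ends when a level in $H$ reaches 0.*

**Proof:** The right side of the first condition is the total surplus at $v$, which is nonnegative. The taut arcs form an acyclic graph, so every outflow and every surplus is at most $\sum|h_v|$. By (1), every buyer spends money on her own good. The residual paths between buyers are therefore those that move within a node, backward along a taut arc, or forward along an arc with flow. This gives the characterization and the two rules.

The neighbors of a tight set have no surplus. Conversely, the nodes of level 0 have total heat 0 and no taut arc enters them, so their goods form a tight set. ∎

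A *cluster* is a connected component of the arcs that carry flow. Its nodes join $H$ together, and their common level is their total heat divided by their total weight. If no flow enters a set $Y$, then $\sum_Yw_v\gamma_v\le\sum_Yh_v$. The reverse inequality holds if no flow leaves $Y$.

**Lemma 2** *Suppose that no taut arc leaves $F$, and let $Y=\{v\in F:\gamma_v\le\ell\}$. Then $Y$ contains every node of $F$ with a taut arc into $Y$, and $\sum_Y(h_v-\ell w_v)\le0$.*

**Proof:** Levels do not decrease along taut arcs, and no flow leaves $Y$. ∎

**Lemma 3** *Let $x$ be feasible positions for a set $Y$, and let $z$ have an arc of cost $C-x(v)$ to each $v\in Y$. Call $v$ caught if this arc is taut. Then no taut arc leads from a caught node to an uncaught node of $Y$.*

**Proof:** If $v$ is caught and $v'$ is not, then $q_v-q_{v'}<x(v)-x(v')\le c(v,v')$. ∎

Thus a rising $z$ collects $Y$ and leaves it at $x+q_z-C$, provided that no uncaught node is dragged, or is pushed from outside $Y$. We then say that $z$ *places* $Y$.

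The next lemma lets us choose where the run begins.

**Lemma 4** *Let $\hat p$ be rational prices at which all arcs are slack, all heats are positive and (1) holds. After scaling the money, one can add a buyer and a good so that some phase ends at $\hat p$, with the new buyer spending all her money on the new good.*

**Proof:** Scale so that the $\hat p_v$ are integers. Add buyer 0 with a very large budget $e_0$, and good 0 with $\hat p_0=e_0$. Give her utility $\hat p_j$ for every good $j$, and let $1/t$ be her best ratio of utility to price.

In the first phase, each price is the larger of its initial value and $t\hat p_j$. All goods are in $H'$ by $t=1/2$. Until then her surplus exceeds all other budgets, so nobody else joins $H$. The phase ends at $t=e_0/\sum_j\hat p_j$. For large $e_0$, each original node now has at most twice its heat at $\hat p$.

Consider a phase starting at $t\hat p$ with $e_0-p_0\ge\min_vp_v$, as the second phase does. A buyer of $v$ with more surplus than buyer 0 has surplus $h_v/w_v$. If there were such a buyer, the total surplus would be at most $n\max_vh_v<\min_vp_v$, which is impossible. So buyer 0 is in $H$, and all prices rise together.

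Since all $h_v$ are positive, the first tight set consists of good 0 and the goods of the nodes outside $H$. If there are no such nodes, then $t=1$. Otherwise $e_0-p_0\ge\min_vp_v$ holds again. The algorithm terminates, so the first case eventually occurs. ∎

## 5 Fuses and devices

Let $L$ be a large power of 2. Logarithms written $\log$ are binary. For a power of two $D\le\sqrt L$, let $\beta_0,\dots,\beta_{m+1}$ be the sequence
$$L,\ L-D,\ L-2D,\ \dots,\ D,\ D/2,\ D/4,\ \dots,\ 1.$$
A *fuse of grain $D$* consists of

- *senders* $b_0,\dots,b_m$, where $b_j$ has weight 1 and own level $\beta_j$;
- *receivers* $a_1,\dots,a_m$, where $a_j$ has weight 3 and own level $\alpha(a_j)=\beta_{j+1}$;
- arcs $(b_{j-1},a_j)$ and $(b_j,a_j)$ of cost 0.

We call $b_0$ the *igniter*, and $b_m$, whose own level is 2, the *terminal*. The fuse is *laid with unit $\lambda$* if $a_j$ and $b_j$ are at position $4jL\lambda$ for every $j$.

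A *device* is an ordered family of fuses, possibly overlapping, with further arcs out of senders. It has start positions $x$ and an *exit position* for each terminal. Receivers never have outgoing arcs. The *ceiling* $\chi(a)$ of a receiver is 1 plus the largest value $\beta$ of a sender with an arc to $a$. The *load* of the device is
$$\max_\ell\sum_{a:\ \alpha(a)<\ell\le\chi(a)}3(\ell-\alpha(a)).$$

Let $K=\lfloor\log((\log L)/11)\rfloor$ and $D_K=L$. For $k<K$, let $D_k$ be the largest power of 2 with $2^{k+10}D_k^2\le D_{k+1}$, and put
$$B_k=\frac{D_{k+1}}{2^{10}D_k}\in\{2^kD_k,\ 2^{k+1}D_k\}.$$
Downward induction gives $11(2^k-1)-k\le\log D_k<22\cdot2^k$, so $1\le D_0<2^{22}$. We also use tiny lengths $\lambda_k$ with $\lambda_{k+1}\ge9L^3\lambda_k$, which are fixed in Section 6.

The device $\mathcal M_0$ is empty. To build $\mathcal M_{k+1}$, write $D,B,\lambda$ for $D_k,B_k,\lambda_k$. We maintain that, in $\mathcal M_k$, arcs from non-terminal senders go to receivers of smaller own level, and that
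$$\chi(a)-\alpha(a)\le2D_{k-1}+1\le D/16.\tag{2}$$

**Copies.** Call a receiver of $\mathcal M_k$ *shared* if its own level is in $[2D,L-2D]$, and a sender *shared* if its own level is in $[3D,L-2D]$. The other nodes are *private*. By (2), arcs from shared nodes lead to shared nodes. Take $B$ copies of $\mathcal M_k$ and identify the copies of each shared node. The nodes $b_0,a_1,b_m$ of a fuse are always private.

**Sweepers.** For each copy $i$, add a fuse of grain $D$, its *sweeper*. For each shared receiver $a$, with ceiling taken in $\mathcal M_k$, there is a unique $j\ge1$ with $\beta_j\ge3D$ and
$$\beta_j-\tfrac{23}{16}D<\chi(a)\le\beta_j-\tfrac7{16}D.\tag{3}$$
Add an arc from the sweeper's $b_j$ to $a$, of cost $4jL\lambda+2\lambda(L+1-\chi(a))$. By (2),
$$\alpha(a)>\beta_j-\tfrac32D,\tag{4}$$
which preserves (2) for the next step. Copy $i$ and its sweeper form *package $i$*. Let $x^+$ denote the start positions of $\mathcal M_k$, together with the sweeper laid with unit $\lambda$.

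**Setters.** For each $i$, add another fuse of grain $D$, the *setter*. Its terminal has an arc of cost $4L^2\lambda-x^+(v)$ to every node $v$ of package $i$.

**Positions and order.** At the start, setters are laid with unit $\lambda$, shared nodes are at $x^++\lambda$, and all other nodes are at $x^+$. These positions are feasible. Only arcs of the form $(b_j,a_j)$ can be taut, and arcs from unshared to shared nodes are slack.

Let $o_i=5iL^2\lambda$. The exit positions in copy $i$ are increased by $o_i$. Setter $i$ and sweeper $i$ have exit position $o_i+4L^2\lambda$. The order of the fuses is setter 1, copy 1, sweeper 1, setter 2, and so on.

**Lemma 5** *The load of $\mathcal M_k$ is at most $D_k/8$. The device $\mathcal M_K$ has $O(L\log L)$ nodes and $\Omega(L/\log^{10}L)$ setters of grain $D_0$.*

**Proof:** Nodes of $\mathcal M_k$ with own level in $[2D_k,L-2D_k]$ were shared whenever they were copied. They are therefore covered by $2B_i$ fuses of grain $D_i$ for each $i<k$. In this range there are at most $\sum_{i<k}2B_i/D_i<2^{k+2}$ receivers per unit of level, and as many senders, when counted over half-open intervals whose length is a multiple of $D_k$.

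Fix $\ell$ and consider the load of $\mathcal M_{k+1}$. Each of the $2B$ new fuses contributes at most three terms, each at most $9D$. The private receivers contribute at most $BD/8$. By (4), a shared receiver contributes only if $\ell-2D\le\alpha(a)<\ell$. There are at most $2^{k+3}D\le8B$ of these, each contributing at most $6D$. The total is at most $103BD\le D_{k+1}/8$.

Let $\pi_k$ count the nodes of $\mathcal M_k$ with own level outside $I_k=[3D_k,L-2D_k]$. In $\mathcal M_{k+1}$, at most $B_k(\pi_k+O(D_k))$ nodes have own level outside $I_k$, and $O(2^kD_{k+1})$ have it in $I_k\setminus I_{k+1}$. Hence $\pi_{k+1}/D_{k+1}\le2^{-10}\pi_k/D_k+O(2^k)$. Since $I_K$ is empty, $\mathcal M_K$ has $\pi_K=O(2^KL)$ nodes.

Finally, the number of setters of grain $D_0$ is $\prod_kB_k=L/(2^{10K}D_0)$. ∎

Let $\mathcal M$ consist of $\mathcal M_K$ preceded by one more setter, of grain 1 and laid with unit $\lambda_K$. Its terminal has an arc of cost $4L^2\lambda_K-x(v)$ to each node $v$ of $\mathcal M_K$. Its exit position is $O^*+4L^2\lambda_K$, where $O^*$ is defined below, and all other exit positions are increased by $O^*$.

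We call the nodes of $\mathcal M$ *inner*. The load of $\mathcal M$ is at most $L/2$. Its start positions $x$ and its arc costs lie in $[0,\mu]$, where $\mu=\lambda_{K+1}$. Let $T$ be its number of fuses. We add $1/(2t)$ to the heat of the $t$-th igniter, leaving ceilings unchanged.

## 6 The market

Let $V=JL$ be the least multiple of $L$ that is at least ten times the weight of $\mathcal M$. Then $30L\le V=O(L\log L)$ and $T\le V/50$. Put
$$N=\lfloor L/50\rfloor,\qquad \Lambda=L^{10},\qquad \sigma=VL/2+L+3V.$$
The index $s=0,\dots,L-1$ counts rounds, and $c=1,\dots,N$ counts cycles. The indices $r=3c-2,\ 3c-1,\ 3c$ are called *arming*, *releasing* and *clearing*. For these, $(\zeta_r,\omega_r)$ is $(1,9)$, $(8,9)$ and $(1,2)$, respectively.

Heats depend on a *time* $\theta$, as explained below. In round $s$ we write $\tau=\theta/\Lambda^s$. We add the following nodes.

| Node | Weight | Heat |
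|---|---|---|
| $X$ | $V$ | $\sigma-\theta$ |
| $W$ | $2V$ | $VL$ |
| $A_r$ | $2\omega_rJ$ | $\omega_rV$ |
| $Z_r$ | 1 | $\zeta_rV$ |
| $R_s$ | 1 | $(1+1/\Lambda)\,\theta/\Lambda^s$ |
| $S_s$ | 1 | $(1-1/\Lambda)\,\theta/\Lambda^s$ |
| $Q_s$ | 1 | $L^6\theta/\Lambda^s$ |
| $Q'_s$ | 1 | $L^3\theta/\Lambda^s$ |

The inner nodes and the first four rows form the *core*. Define the lengths
$$\nu=V\mu,\qquad O_c=3cL\nu,\qquad O^*=3(N+1)L\nu,\qquad d=2O^*,\qquad \Xi=L^2d.$$
Let $y^s$ put the inner nodes at $x$, the node $W$ at $sLd$, and $X,A_r,Z_r,R_s,S_s$ at 0. Obtain positions $\hat y^s$ for the core from $y^s$ by raising each $Z_r$ by $\mu$, and each $A_r$ and each receiver by $2\mu$. We add the following arcs.

| Arc | Cost |
|---|---|
| terminal $\to X$ | its exit position |
| $X\to Z_r$ and $Z_r\to A_r$ | $0$ |
| $Z_r\to X$ | $d$ |
| $Z_{3c-2}\to v$, for inner $v$ | $d-O_c-x(v)$ |
| $Z_{3c}\to a$, for receivers $a$ | $d-O_c-2\nu\chi(a)$, with ceilings taken in $\mathcal M$ |
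| $R_s\to A_r$ | $(2r-1)d$ |
| $R_s\to W$ and $S_s\to W$ | $-sLd$ |
| $S_s\to X$ | $(6N+1)d$ |
| $Q_s\to v$, for core $v$ | $-\hat y^s(v)$ |
| $Q'_s\to v$, for core $v$ and $v=R_s,S_s$ | $-y^s(v)$ |

The positions $y^s$ are feasible, and at $\hat y^s$ all arcs within the core are slack.

**Realizing the heats.** Let $\Theta=2\Lambda^L$, $\xi=\Theta^{-2}$, $\kappa=\Theta^{-4}$, $\eta=\Theta^{-8}$ and $\lambda_k=\ln(1+\eta L^{4k})$. A node with prescribed heat $\sigma_v+\rho_v\theta$ gets
$$P_v=\sigma_v+\xi,\qquad e_v=P_v+\kappa\rho_v.$$
Define $\theta=\kappa/(1-\exp q_X)$, and measure heats and levels in units of $\kappa/\theta$. The true heat is then
$$P_v\,\frac{1-\exp q_v}{1-\exp q_X}+\rho_v\theta.\tag{5}$$

Each of $Q_s,Q'_s,R_s$ also has an arc of cost 0 to a *stop* of its own. This is a node of weight 1 and scale $\eta^{-2}$, whose money exceeds its initial price by $\eta$. Its initial position is $\ln(1-\kappa/(\tau^*\Lambda^s))$, where $\tau^*$ is $2$, $\sigma-1$ and $\Lambda$, respectively.

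From now on, **positions are measured relative to $X$**. A node *advances* if it is in $H$ and $X$ is not. It *falls* if $X$ is in $H$ and it is not.

Initially $\theta=1$, the core is at $\hat y^0$, all $R_s,S_s$ are at $-\Xi$, and all $Q_s,Q'_s$ are at $-2\Xi$. All arcs are slack, so all cycles have positive cost. By Lemma 4 we may begin here.

In the run described below, $\theta\le\Theta$ and the core stays within distance $2\Xi\le\Theta^{-7}$ of $X$. For $R_s,S_s,Q_s,Q'_s$, the first term of (5) lies in $(0,2\xi\theta)$. Hence (5) is within $\Theta^{-1/2}$ of the prescribed heat. Moving $X$ by $O(\Xi)$ changes (5) by less than that amount. Our strict comparisons of levels have margin at least $L^{-5}$, so we omit these errors. In the original units, $\sum|h_v|\le\kappa L^8$ and $e_v\ge\xi$, so (1) holds.

Every cost is an integer combination of the $\lambda_k$ with polynomially bounded coefficients. The data are therefore rational, and can be scaled to integers of polynomial bit length.

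**Lemma 6** *(a) Suppose that one of $Q_s,Q'_s,R_s$ reaches its stop, that no node of $H$ has an arc to it, and that no other set is about to go tight. Then the phase ends at $\tau=\tau^*$, with this node and its stop at level 0.*

*(b) In round $s$, if the arcs from $S_0,\dots,S_{s-1}$ to $X$ are taut, they all carry flow.*

**Proof:** (a) The scale of the stop is so large that the total heat of the two nodes reaches 0 after a further rise of less than $\eta^2$.

(b) Suppose that $S_i$ sends nothing to $X$. Consider $X$ together with all nodes having a path of flow to it. No flow enters this set, and it omits $S_i$, whose heat is at least $(\Lambda-1)\tau$. Its total heat is thus at most $L^3+3L^6\tau-\Lambda\tau<0$, a contradiction. ∎

We call the two nodes in (a), and buyer 0, *retired*. Each such group has total heat 0, and its other in-neighbors retired before it. So it never sends out flow or moves again, and we ignore it. We also ignore the nodes of later rounds, whose arcs are slack and whose levels are below 1 at the start of every phase of round $s$.

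By (b), we treat $X,S_0,\dots,S_{s-1}$ as a single node $X$, of weight $V+s$ and heat $\sigma-\tau$. Its arcs to $W$ are slack when $W$ is at $sLd$ or beyond.

## 7 The course of a phase

Fix a round $s$. A terminal or a node $Z_i$ is *anchored* if its arc to $X$ is taut. The *reservoir* consists of $R_s,S_s,W$ and those $A_i$ whose arc from $R_s$ is taut. The state at the start of a phase is *regular of index $r$* if the following hold.

- $R_s$ and $S_s$ are at $2rd$, and their arcs to $W$ are taut.
- For $i\le r$, the node $Z_i$ is anchored and $A_i$ is in the reservoir. For $i>r$, both are at 0.
- Inner nodes have nonnegative positions, and no taut arc enters an anchored node.
- $\tau-\sigma$ is the total heat of the anchored nodes. For $r=0$ we require instead that nothing is anchored and $\tau=\sigma-1$.

For $r\ge1$, the arc $(Z_r,A_r)$ is taut. Also, $X$ and the anchored nodes have level 0, and they send no flow elsewhere until one of them joins $H$. For $i>r$, the pair $Z_i,A_i$ has level at most $17L/18$, and the arcs from $Z_i$ to inner nodes are slack.

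**Lemma 7** *Let the reservoir contain $A_1,\dots,A_r$ and exchange no flow with other nodes. Put*
$$E=6V+2(\tau-\sigma)-V\sum_{i\le r}\omega_i.$$
*If $\tau\ge\sigma-1$ and $-10V\le E\le6V$, the reservoir is one cluster, of level $L+E/w$, where $2V\le w\le3V$ is its weight.*

**Proof:** Its heat is $Lw+E$, and the $A_i$ weigh at most $40JN\le0.8V$ in total. The nodes $A_i$ and $W$ have own level $L/2$. Raising the $A_i$ to the stated level takes at most $0.8V(L/2+3)$ from $R_s$, whose heat exceeds $VL/2$. So both $R_s$ and $S_s$ have a positive remainder to send to $W$. This flow satisfies Lemma 1, and it is unique because its arcs form a tree. ∎

In particular, suppose that a phase starts in a regular state of index $r-1<3N$, with $H$ equal to the reservoir. After an advance of $d$, the node $R_s$ reaches $A_r$. Then $Z_r$ is dragged, since otherwise its level would be at least $V$ and that of $A_r$ at most $L+3$. After a further advance of $d$, it becomes anchored.

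**Lemma 8** *Suppose that a phase starts in a regular state, and that $z$ becomes anchored before $X$ or any anchored node has joined $H$. Here $z$ is the next $Z_r$, as just described, or a terminal in a phase where only inner nodes have advanced and the index is positive. Suppose that no in-neighbor of $z$ has advanced.*

1. *All anchored $Z_i$ join $H$ together with $X$.*
2. *If $z$ is a terminal, so do all anchored terminals. If $z$ is releasing, none of them does.*
3. *The whole core and the reservoir join $H$, and the phase ends in a regular state.*

**Proof:** No flow enters the set formed by $X$ and the anchored nodes, so their levels are at most $\gamma_X\le(h_z+1)/V<9$. On the other hand,
$$\text{a cluster containing some }Z_i\text{ but not }X\text{ has level above }9.\tag{6}$$
Indeed, $Z_i$ has heat at least $V$, the inner nodes weigh at most $V/10$, and the other own levels are at least $L/2$. This proves 1.

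If $z$ is a terminal, then $\gamma_X<1$. Every cluster without $X$ has level at least 1, so all anchored terminals are in the cluster of $X$.

Let $z$ be releasing, and suppose that $\gamma_X\le3$. Apply Lemma 2 to the core and the reservoir, with $\ell=3$. The node $X$ and the anchored nodes contribute at least $8V-3(1.2V)$. The other inner nodes contribute at least $-0.3V$, and the rest contribute nonnegatively. This is a contradiction. So every node that joins $H$ at this moment has level above 3. Anchored terminals have no inflow, and thus have level at most 2. This proves 2.

The pairs $Z_i,A_i$ at 0 are pushed by $X$. If the reservoir is not yet in $H$, it joins through the last anchored $Z_i$, by Lemma 7. An anchored arming node has arcs to all inner nodes, so each of these joins $H$ after falling by at most $\Xi$. No further node becomes anchored. Time now increases until $X$ and the anchored nodes have total heat 0. No level reaches 0 earlier, because all nodes other than $X$ have positive heat. ∎

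We say that a fuse *fires* in a phase that starts with its igniter alone in $H$.

**Lemma 9** *Suppose that a fuse fires from a translate of its laid position, in a regular state, and that all taut arcs entering it come from anchored nodes. As long as the nodes of $H$ outside the fuse are all receivers, $b_j$ is dragged when $b_{j-1}$ reaches $a_j$.*

**Proof:** At that moment $(b_j,a_j)$ is the only taut arc out of $b_j$; we check this for the added arcs in Lemma 11. If it carries no flow, then $\gamma(a_j)\ge\gamma(b_j)\ge\beta_j$. So $a_j$ receives flow, necessarily from $b_{j-1}$, and no flow enters this pair. Let $g=\beta_j-\beta_{j+1}\ge1$. Since $\beta_{j-1}-\beta_j\le2g$,
$$4\gamma(a_j)\le\beta_{j-1}+\tfrac12+3\beta_{j+1}\le4\beta_j-g+\tfrac12<4\beta_j,$$
a contradiction. ∎

**Lemma 10** *Suppose that every $Z_i$ with a taut arc to an inner node has level at most 2. Then:*

1. *The level of each sender is at most its own level.*
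2. *If the arc $(b_0,a_1)$ of a fuse is taut, it carries flow.*
3. *In a regular state, every inner node has level at most $L-1$, except igniters whose outgoing arc is slack.*

**Proof:** Senders receive flow only from terminals and nodes $Z_i$. Tracing such flow backward shows that a sender with inflow has level at most 2. This gives 1.

If a taut arc $(b_0,a_1)$ had no flow, then $\gamma(a_1)>L$. But the own level of $a_1$, and the levels of its other possible suppliers, are at most $L-1$. This gives 2.

For 3, the pair $b_0,a_1$ has average own level below $L-1$, and all inner nodes other than igniters have own level at most $L-1$. Now average over a cluster. ∎

## 8 Running the device

In this section the reservoir has level below $L$ at the start of each phase, as we verify in Lemma 12. The hypothesis of Lemma 10 holds throughout, because $\gamma_X<1$.

By part 2 of that lemma, the arc $(b_0,a_1)$ of a fired fuse stays taut. In an unfired fuse, $b_0$ and $a_1$ will only be moved together, so this arc stays slack. By part 3, the first unfired igniter is therefore the unique node of maximum level, and the fuses fire in order.

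Consider a copy $\mathcal C$ of $\mathcal M_k$ inside $\mathcal M$, and let $o$ be the total shift of its exit positions. The only arcs leaving $\mathcal C$ go to $X$. Call $\mathcal C$ *ready* if:

- the state is regular, and the fuses of $\mathcal C$ are next in order;
- its nodes are at their start positions plus $o$;
- one anchored node $z$ has taut arcs to all its nodes, and all other arcs entering $\mathcal C$ are slack.

**Lemma 11** *If $\mathcal C$ is ready, the next phases fire its fuses. Each ends in a regular state with one more terminal anchored. Meanwhile the nodes of $\mathcal C$ stay in $[o,o+\lambda_k]$, and no other node advances.*

**Proof:** We use induction, the empty device being trivial. Let $\mathcal C$ be a copy of $\mathcal M_{k+1}$, and measure positions from $o$. The arcs from $z$ keep the nodes of $\mathcal C$ from falling below their start positions. So an initially slack arc into a node of $\mathcal C$ stays slack until its tail advances.

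We show that the following holds just before setter $i$ fires. Setters $i,\dots,B$ and the unshared nodes of packages $i,\dots,B$ are at their start positions. All nodes are at positions at most $o_{i-1}+4L^2\lambda$. For $i>1$, the only taut arc into each shared receiver comes from sweeper $i-1$, which has just fired.

*The setter.* The added arcs out of its terminal are slack, so by Lemma 9 the terminal joins $H$. We claim that it places package $i$ at $x^++o_i$. It suffices to rule out premature drags. A drag uses an arc whose ends have not yet moved, and hence an arc that was taut at the start of the phase. Such arcs into the package are of three kinds.

- Arcs from anchored nodes carry no flow.
- Arcs that are taut in $x^+$ have both ends caught at the same moment.
- Arcs from sweeper $i-1$ carry no flow, as we now show.

For that sweeper, put $f_j=(\beta_j+3\beta_{j+2})/4$, which decreases with $j$. All its fuse arcs are taut, no other taut arc enters it, and its terminal has level 0. We claim that $\gamma(b_j)\le f_j$ for $1\le j<m$. Otherwise take the largest violating $j$. Then $\gamma(a_{j+1})\ge\gamma(b_j)>f_j>\gamma(b_{j+1})$. So no flow enters $\{b_j,a_{j+1}\}$, whose average own level is $f_j$, a contradiction. For an added arc $(b_j,a)$, inequality (4) now gives
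$$\gamma(b_j)\le\beta_j-\tfrac32D<\alpha(a)\le\gamma(a).$$

Thus the package is placed, and Lemma 8 ends the phase.

*The copy.* Every node of the package has strictly advanced. The setter's terminal is the only outside in-neighbor that has done so, and the sweeper's added arcs are slack in $x^+$. So copy $i$ is ready. By induction it runs within $[o_i,o_i+\lambda]$. Meanwhile the sweeper stays in place, and its added arcs stay slack.

*The sweeper.* An added arc $(b_j,a)$ becomes taut when $b_j$ is at a position in
$$o_i+4jL\lambda+2\lambda(L+1-\chi(a))+[0,\lambda].$$
This is after $b_j$ joins $H$ and before it reaches $a_{j+1}$. Shared receivers are therefore reached in order of nonincreasing ceiling.

We claim that $\gamma(a)>\chi(a)$ when $a$ is reached. Otherwise apply Lemma 2 with $\ell=\chi(a)$, taking for $F$ the sweeper up to $b_j$ and the shared receivers reached so far. The terms of the sum are bounded as follows.

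- The shared receivers contribute at least $-D/8$, by Lemma 5.
- The node $b_j$ is in $Y$ and contributes at least $7D/16$, by (3). Earlier senders contribute positively.
- If $a_t\in Y$ then $b_{t-1}\in Y$, and this pair contributes at least $4(\beta_t-\ell)-2D$. This is positive for $t<j$, and at least $-D/4$ for $t=j$.

The sum is at least $D/16$, a contradiction.

By Lemma 10, the other senders with taut arcs to $a$ have level below $\chi(a)$, so none of them is dragged. Hence Lemma 9 applies up to the terminal, and Lemma 8 ends the phase. Every shared receiver has advanced, leaving all its other in-neighbors behind. This gives the assertion for $i+1$. Finally, $o_B+4L^2\lambda\le\lambda_{k+1}$. ∎

## 9 Establishing the lower bound

Call a state a *start of cycle $c$* if it is regular of index $3c-3$, all inner positions are below $O_c$, and one of the following holds: the inner nodes are at $x$, or no arc from a sender to a receiver is taut. In such a state no terminal is anchored. Since $\sum\omega_r=2\sum\zeta_r$ over a cycle, we have $E=6V$, or $E=6V-2$ if $c=1$.

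**Lemma 12** *From a start of cycle $c\le N$, the algorithm reaches a start of cycle $c+1$ in $T+3$ phases, firing every fuse once.*

**Proof:** *Arming.* The reservoir has level above $L+1$, and inner nodes have level at most $L+1/2$. So the reservoir starts the phase, and $Z=Z_{3c-2}$ joins $H$.

We claim that $Z$ places the inner nodes at $x+O_c$. If they start at $x$, all are caught at once. Otherwise, every taut inner arc at the start of the phase leaves a terminal. An uncaught terminal receives no flow from caught nodes, so its level is at most 2, as in Lemma 10. Caught nodes have level at least $\gamma_Z$, which exceeds 9 by (6). So nothing is dragged. Lemma 8 ends the phase with $E=6V-9V+2V=-V$.

*Running.* The first setter of $\mathcal M$ places $\mathcal M_K$ at $x+O^*$, exactly as in Lemma 11. Then $\mathcal M_K$ is ready, and it runs. Each of these $T$ phases adds 2 to $\tau$, so $-V\le E\le-V+4T\le-0.9V$. The reservoir's level thus stays in $[L-0.5,L-0.3]$, as Section 8 requires.

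*Releasing.* All igniters have fired, so by Lemma 10 the reservoir starts the next phase. When $Z_{3c-1}$ becomes anchored, all terminals are left behind, by Lemma 8. The phase ends with $E=-V-9V+16V=6V$.

Each inner node is now connected to some anchored $Z_i$ by taut arcs, through inner nodes only. The first inner node on such a path has position at most $O_c+\mu$, and inner arcs cost at most $\mu$. The arcs from $Z_{3c-2}$ also bound positions from below. So all inner positions lie in $[O_c,O_c+\nu]$.

*Clearing.* The reservoir again starts the phase. Once it contains $A_{3c}$, we have $E=4V$, so without inflow its level would be at least $L+4/3$. The node $Z_{3c}$ reaches receiver $a$ at position $d+(q_a-O_c)-2\nu\chi(a)$. It therefore reaches all receivers, in order of nonincreasing ceiling, before it becomes anchored.

Suppose that $\gamma(a)\le\chi(a)$ when $a$ is reached. Apply Lemma 2 with $\ell=\chi(a)\le L+1$ to the reservoir, $Z_{3c}$ and the receivers reached so far. The flow of Lemma 7 does not enter the part of $Y$ in the reservoir. So this part has average own level at least $L+4/3$, and contributes nonnegatively. The receivers contribute at least $-L/2$, and $Z_{3c}$ contributes at least $V-L-1$. This is a contradiction.

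By Lemma 10, no sender is dragged, so all arcs from senders to receivers become slack. Lemma 8 ends the phase. All inner positions are now at most $O_c+2\nu(L+1)<O_{c+1}$. ∎

Call a state a *start of round $s$* if $\tau=1$ and the following hold:

- the core lies in $[-d,\Xi]$;
- for $i<s$, the nodes $Q_i,Q'_i,R_i$ are retired and $(S_i,X)$ is taut;
- the nodes of rounds $s,s+1,\dots$ have their initial prices.

The initial state is a start of round 0.

**Lemma 13** *From a start of round $s<L$, the algorithm executes $N$ cycles and reaches a start of round $s+1$.*

**Proof:** For $\tau\le\sigma-1$, all core nodes have positive heat. Their total heat is below $L^3$, and their total weight is below $L^2$. So $Q_s$ starts the first phase, and its cluster has level above $L^3$ while it collects the core. Every caught node has at least this level. By Lemma 3, no flow enters the uncaught part of the core, so its levels are below $L^3$ and nothing is dragged. Thus $Q_s$ places the core at $\hat y^s$, and retires at $\tau=2$.

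Next, $Q'_s$ has level $2L^3$ and starts a phase. No arc among the core, $R_s$ and $S_s$ is taut, so it places these nodes at $y^s$. It retires at $\tau=\sigma-1$. During both placements, the core's positions are the maximum of its old positions and a translate of its new ones. Hence the core stays within $2\Xi$ of $X$. We are now at a start of cycle 1, and Lemma 12 applies $N$ times.

After the last cycle $E=6V$, so the reservoir starts one more phase. It advances by $d$, and the arc $(S_s,X)$ becomes taut. The arcs from $X$ to the $Z_i$, and the arcs out of the $Z_i$, bring the remaining core nodes into $H$ at positions at least $-d$. Together, $X$ and $S_s$ have heat $\sigma-\tau/\Lambda$, which is positive for $\tau\le\Lambda$. So the phase lasts until $R_s$ reaches its stop at $\tau=\Lambda$. This is a start of round $s+1$. ∎

**Theorem 14** *For every sufficiently large $n$, there is a linear Fisher market with at most $n$ buyers and $n$ goods, and integer data of polynomial bit length, on which the algorithm of Section 2 behaves as follows for every choice of balanced flows.*

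1. *It executes $\Omega(n^3/\log^{13}n)$ consecutive phases, over which it takes on average $\Omega(n^2/\log^{13}n)$ phases to halve $\Phi$.*
2. *It executes $\Omega(n^4/\log^{14}n)$ iterations.*
3. *If each balanced flow is found by the divide and conquer procedure of [3, Corollary 21], it executes $\Omega(n^5/\log^{15}n)$ max-flow computations.*

**Proof:** The market has $O(V)=O(L\log L)$ buyers and no more goods than buyers. We may therefore take $L=\Theta(n/\log n)$. By Lemmas 5, 12 and 13, there are $LN\cdot\Omega(L/\log^{10}L)$ phases that fire a setter of grain $D_0$.

In the original units, $\Phi\le\kappa^2L^{O(1)}$ at the start of round 0. After the last cycle of the last round, the buyers of $W$ alone give $\Phi\ge(\kappa/\Theta)^2$. So $\Phi$ halves only $O(L\log L)$ times in between. This proves 1.

Each such firing has at least $L/D_0-2=\Omega(L)$ iterations, which proves 2.

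For 3, consider the moment in such a firing when $b_{j-1}$ reaches $a_j$, where $j\le L/D_0-2$. Lemma 1 is satisfied by the clusters $\{b_{i-1},a_i\}$ for $i<j$, together with $\{b_{j-1},a_j,b_j\}$. Their levels are $\beta_i-D_0/2$ and $\beta_j-2D_0/5$, apart from the igniter's extra heat. So there are at least $j$ distinct surpluses. The divide and conquer procedure makes one max-flow computation per call, and stops recursing only when all buyers of a call have equal surplus. Hence each of these firings costs $\Omega(L^2)$ max-flow computations. ∎

## 10 Discussion

We have not tried to optimize the logarithmic factors. Most of the loss comes from the constant $2^{10}$, which is paid at each of the $\Theta(\log\log n)$ steps of the recursion. Is there a market that forces $\Omega(n^3)$ phases?

Using one device in many rounds requires utility ratios that are exponentially close to one another. It would be interesting to know whether $n^2\,\mathrm{polylog}\,n$ phases suffice when utilities and budgets are bounded by a polynomial in $n$.

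Finally, our fuses fire one at a time because a phase starts only from the buyers whose surplus is exactly the maximum. The many buyers just below the maximum are left waiting. Does a variant that starts from all buyers of nearly maximum surplus have a better worst case?
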